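# Irreversible Communication Can Make Stochastic Continuation Doubly Exponentially Slow

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic continuation (SC) omits the Hastings factor even when its communication mechanism is not symmetric. This omission leaves the convergence speed exponent unchanged. We ask what it costs as the problem grows. The setting is binary signal reconstruction on $K$ sites with bounded integer energy increments. The mechanism is a fixed local single-site rule with flip probabilities bounded away from 0 and 1, and the relaxation of the prior vanishes faster than the temperature. If the mechanism is reversible, then $\exp(O(K^2))$ iterations always suffice to end in a global minimum with probability $1-1/K$. If its low-temperature limit is irreversible away from the boundary, then the worst-case number of iterations is doubly exponential in $K$. The lower bound holds for every deterministic temperature sequence, monotone or not, on barrier-free problems that simulated annealing solves in polynomial time. It applies to the neighbor-copy mechanism of Robini and Magnin in every dimension greater than one. Submodular energies with a unique minimum keep the singly exponential bound.

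**Key words.** simulated annealing, stochastic continuation, Hastings factor, irreversible Markov chains, signal reconstruction

**AMS subject classifications.** 60J10, 65C05, 68Q25, 90C27, 94A08

## 1. Introduction.

### 1.1. Background.

An annealing algorithm proposes a move from $x$ to $y$ with probability $q(x,y)$ and accepts it with probability $\exp(-\beta(U(y)-U(x))^+)$. In sampling, a nonsymmetric $q$ is compensated for by the Hastings factor $q(y,x)/q(x,y)$ [9]. In optimization this factor is often left out, and asymptotic theory supports the practice. Both the critical cooling constant of simulated annealing (SA) [8] and its optimal convergence speed exponent [3, 18] depend on $q$ only through its support.

Robini and Magnin [15] exploit this freedom in stochastic continuation (SC), where the energy and the communication mechanism both vary with temperature (see also [16]). Their most successful reconstruction algorithm mixes uniform single-site proposals with *neighbor-copy* moves, which give a site the value of one of its neighbors. No correction is applied. Similar moves drive the cellular Potts model, where they are known to break detailed balance [6].

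The guarantees in [15, 16] concern a fixed problem and a horizon tending to infinity. They leave a natural question open: *how many iterations can the missing factor cost on a problem with $K$ sites?*

The known lower bounds for SA, from [17] to the schedule-independent bounds in [4], are singly exponential. The closest work on biased proposals is by Jansen and Sudholt [11], who show that asymmetric mutation can make an evolutionary algorithm superpolynomially slow on a plateau that is otherwise easy. We know of no earlier doubly exponential lower bound for annealing with bounded integer energy increments.

### 1.2. Contributions of this paper.

#### 1.2.1. A dichotomy.

We answer the question for binary signals with bounded integer energy increments. The mechanism is any fixed local single-site rule with nondegenerate flip probabilities, and the relaxed energy is assumed to converge quickly; see (A1)–(A3) below.

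Reversible mechanisms need at most $\exp(O(K^2))$ iterations. For *every* mechanism whose limit is irreversible away from the boundary, however slightly, the worst case lies between $\exp(e^{cK})$ and $\exp(e^{CK})$. The hard problems have local measurements, bounded coefficients, and no energy barriers. With the energy held fixed, restoring the Hastings factor makes them solvable in polynomial time.

#### 1.2.2. The construction.

An irreversible mechanism makes some pair of sites run through its four states in a preferred direction. We use this pair as a motor for a counter, whose states form an exponentially long plateau.

Several ingredients are borrowed. Exponentially long paths in search landscapes go back to [10], and clockwork driven by a weak bias to Bennett [1]. Our encoding of words by mutually exclusive tokens is adapted from Wrochna [19], and failure is amplified by replication as in [4].

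A long plateau alone is not enough, since a suitable temperature allows the chain to bypass it. The main new step is a cascade of five counters, each protecting the next while it recovers from thermal noise. This cascade defeats all temperature sequences without slowing down SA beyond polynomial time.

### 1.3. Outline.

Section 2 states the main results, and section 3 applies them to neighbor copying. Section 4 describes the hard problems, and section 5 concludes. The probabilistic proofs are in the appendices.

## 2. Worst-case complexity of stochastic continuation.

### 2.1. Foundations: Local communication mechanisms.

The sites form a cube of $K$ points in $\mathbb Z^r$, with free or periodic boundary. The state space is $E=\{0,1\}^K$, and $x^k$ denotes $x$ with site $k$ flipped. Let $\mathcal C$ be the set of pairs of the $2r$ or $(3^r-1)$ nearest-neighbor system. For binary signals, the target and relaxed energies of [15] are

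$$U(x)=\|\mathcal H(x)-d\|^2+\lambda\Phi(x),\qquad U_\beta(x)=\|\mathcal H(x)-d\|^2+\lambda\varphi(\beta)\Phi(x), \tag{2.1}$$

where $\mathcal H$ is linear, $\lambda>0$, $\varphi(\beta)\in[0,1]$, and $\Phi(x)=\sum_{\{k,l\}\in\mathcal C}|x_k-x_l|$. We write $E_{\min}$ for the set of global minima of $U$. The class $\mathcal U_K(B)$ consists of the energies $U$ in (2.1) whose increments $U(x^k)-U(x)$ are integers in $[-B,B]$.

A mechanism selects a site $k$ uniformly and proposes to flip it with probability $f_\beta(k,x)$, so that $q_\beta(x,x^k)=f_\beta(k,x)/K$. Given a sequence $(\beta_n)$, SC is the Markov chain $(X_n)$ whose $n$th transition matrix is $Q_{\beta_n}$, where

$$Q_\beta(x,x^k)=K^{-1}f_\beta(k,x)\exp\bigl(-\beta(U_\beta(x^k)-U_\beta(x))^+\bigr)$$

and the remaining mass stays at $x$. The *corrected chain* uses instead

$$K^{-1}\min\bigl\{f_\beta(k,x),\ f_\beta(k,x^k)\,e^{-\beta(U_\beta(x^k)-U_\beta(x))}\bigr\}.$$

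Both reduce to SA when $f_\beta\equiv1/2$ and $\varphi\equiv1$. We assume the following throughout.

* **(A1)** $\beta(1-\varphi(\beta))\to0$ as $\beta\to+\infty$.
* **(A2)** $a\le f_\beta\le1-a$ for some constant $a>0$, and $f_\beta$ has a limit $f^\star$ as $\beta\to+\infty$.
* **(A3)** There is an integer $\delta\ge1$ such that $f_\beta(k,x)$ depends only on $\beta$ and on the pattern of $x$ in the window $k+[\![-\delta,\delta]\!]^r$, whenever this window lies in the grid (always, in the periodic case). The dependence is the same for all $k$ and $K$.

These assumptions imply those of [15, Theorem 2.2]. The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $r$, $\lambda$, $\varphi$, $B$, and the mechanism, and never on $K$. By (A1), the function $\eta(\beta)=3^r\lambda\beta(1-\varphi(\beta))$ tends to zero and has a finite supremum $C_0$. Moreover,

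$$\beta\,\bigl|(U_\beta(x^k)-U_\beta(x))-(U(x^k)-U(x))\bigr|\le\eta(\beta)\le C_0. \tag{2.2}$$

By (A3), $f^\star$ is defined for configurations on $\mathbb Z^r$. We call the mechanism *irreversible* if there are sites $u\ne v$ and a configuration $\bar x$ on $\mathbb Z^r$, with $\bar x_u=\bar x_v=0$, such that

$$\rho^\star:=\frac{f^\star(v,\bar x)\,f^\star(u,\bar x^{v})\,f^\star(v,\bar x^{uv})\,f^\star(u,\bar x^{u})}{f^\star(u,\bar x)\,f^\star(v,\bar x^{u})\,f^\star(u,\bar x^{uv})\,f^\star(v,\bar x^{v})}\ne1. \tag{2.3}$$

The denominator follows the cycle $00\to10\to11\to01\to00$ of $(x_u,x_v)$, and the numerator follows the reversed cycle. Thus (2.3) is a failure of Kolmogorov's reversibility criterion [12]. Exchanging $u$ and $v$ inverts $\rho^\star$.

### 2.2. Main results.

The convergence measure of [15] is $\mathcal M(N)=\max_x\mathrm P(X_N\notin E_{\min}\mid X_0=x)$. Let $N^\star(U)$ be the least $N$ for which some deterministic sequence $\beta_1,\dots,\beta_N\ge0$ gives $\mathcal M(N)\le1/K$.

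**Theorem 2.1.** *Assume (A1)–(A3), and let the mechanism be irreversible. For all integers $m\ge C$ and $R\ge1$ and every grid with $K\ge CmR$ sites, there is an energy $U\in\mathcal U_K(30)$ with the following properties.*

(i) *The entries of $\mathcal H$ and $d$ are bounded by $C$. Each row of $\mathcal H$ involves at most two sites, at distance at most $C$. From every state, a path of flips along which $U$ never increases leads to $E_{\min}$.*

(ii) *With the energy held fixed at $U$, both SA and the corrected chain reach $\mathcal M(N)\le1/K$ within $K^C$ iterations at a constant inverse temperature of order $\ln K$.*

(iii) *If $X_0$ is uniform on $E$, then for every $N\le\exp(c2^m)$ and every deterministic sequence $\beta_1,\dots,\beta_N\ge0$, SC satisfies*

$$\mathrm P(X_N\in E_{\min})\le\exp(-cR/\ln m).$$

*Proof.* Part (i) is proved in section 4, part (iii) in Appendix A, and part (ii) in Appendix B. ∎

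**Theorem 2.2.** *Assume (A1) and (A2), and let $U\in\mathcal U_K(B)$. Then $\ln N^\star(U)\le CK2^K$. Moreover, $\ln N^\star(U)\le CK^2$ in each of the following cases:*

(a) *every matrix $q_\beta$ is reversible;*

(b) *SC is replaced by the corrected chain;*

(c) *$U$ is submodular and has a unique global minimum.*

*Proof.* See Appendix C. ∎

**Corollary 2.3.** *Assume (A1)–(A3), let $B\ge30$, and put $N^\star_K=\sup_{U\in\mathcal U_K(B)}N^\star(U)$. If the mechanism is irreversible, then for large $K$,*

$$cK\le\ln\ln N_K^\star\le CK.$$

*If it is temperature-independent and not irreversible, and if the boundary is periodic, then $\ln N^\star_K\le CK^2$ for large $K$.*

*Proof.* Take $R=1$ and $m=\lfloor K/C\rfloor$ in Theorem 2.1. For large $K$ and all $N\le\exp(c2^m)$, we get $\mathcal M(N)\ge1-e^{-c/\ln m}>1/K$. Theorem 2.2 gives the upper bound.

In the second case, Kolmogorov's criterion holds on every square of the hypercube $E$. Squares generate all cycles, so $q$ is reversible and Theorem 2.2(a) applies. ∎

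*Remark 1.* Take $m$ and $R$ of order $\sqrt K$. The success probability then stays below $\exp(-c\sqrt K/\ln K)$ up to time $\exp(e^{c\sqrt K})$. By a union bound, keeping the best visited state or restarting still requires $\exp(c\sqrt K/\ln K)$ iterations. The doubly exponential bound concerns the final state, as does $\mathcal M$. It cannot hold for the first visit to $E_{\min}$, which takes singly exponential time at $\beta=0$.

*Remark 2.* The temperature sequence may depend on $U$ and $N$. The functions $\varphi$ and $f_\beta$ may not. Some such restriction is necessary, since otherwise they could be tuned to reproduce SA.

## 3. Application to neighbor copying.

For binary signals, the locally bounded space of [15, section 3.2] is all of $E$, and the mechanism proposed there becomes

$$f_\beta(k,x)=\frac{1-\Theta(\beta)}2+\Theta(\beta)\sum_{l:\{k,l\}\in\mathcal C}w_{kl}\,\mathbb 1_{\{x_l\ne x_k\}}. \tag{3.1}$$

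The weights $w_{kl}$ sum to one over $l$ and are inversely proportional to Euclidean distance. The function $\Theta$ increases to a limit $\Theta_{\sup}\in(0,1)$. Hence (A2) and (A3) hold with $a=(1-\Theta_{\sup})/2$ and $\delta=1$.

The relaxation in [15, section 3.1] gives $\varphi(\beta)=1/(1+\Delta(\beta)^\kappa)$. It satisfies (A1) whenever $\beta\Delta(\beta)^\kappa\to0$, and in particular for the Gaussian-smoothed ramp used there, with its parameters held fixed.

The matrix $q_\beta$ defined by (3.1) is that of the linear Glauber model, whose lack of detailed balance in higher dimensions is known [5]. We check it for these weights.

**Proposition 3.1.** *The mechanism (3.1) is irreversible if $r\ge2$. If $r=1$ and the boundary is periodic, then every $q_\beta$ is reversible.*

*Proof.* Suppose that the neighbors of a site that have value 1 carry total weight $s$. In the limit, the logarithm of the ratio of the upward to the downward flip probability is

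$$g(s)=2\operatorname{artanh}\bigl(\Theta_{\sup}(2s-1)\bigr).$$

Take $u=0$ and $v=e_1$, let $\bar x$ be the indicator of the site $2e_1$, and let $w$ be the weight of an axial neighbor. Then $\ln\rho^\star=2g(w)-g(0)-g(2w)$. If $r\ge2$, then $w\le1/4$, and $\ln\rho^\star>0$ because $g$ is strictly concave on $[0,1/2]$.

On a ring, $q_\beta$ satisfies detailed balance with the weights $\bigl((1-\Theta(\beta))/(1+\Theta(\beta))\bigr)^{\Phi(x)/2}$. ∎

The worst case of neighbor copying is therefore at most singly exponential for periodic one-dimensional binary signals, and doubly exponential for binary images and volumes.

## 4. Design of the hard problems.

### 4.1. Locks.

Call a pair $(\theta,\theta')\in\mathbb Z_8^2$ *compatible* according to the following table.

| $\theta' \bmod 4$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| allowed $\theta$ | $\theta\ne6$ | $5$ | $5,6,7$ | $7$ |

Let $\Gamma_j$ be the graph on the words $(\theta_1,\dots,\theta_j)$ in which every pair $(\theta_i,\theta_{i+1})$ is compatible. Two words are adjacent if they differ by $\pm1$ in a single letter.

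**Lemma 4.1.** *The graph $\Gamma_j$ is a cycle with $2^{j+3}-8$ vertices. It can be oriented so that each move adds 1 to a letter. Along it, $\theta_j$ makes one turn and $\theta_1$ makes $2^{j-1}$ turns. A letter other than $\theta_1$ changes only when $\theta_1\in\{5,7\}$.*

*Proof.* An odd letter forces all earlier letters to be 5 or all to be 7, which gives the last assertion. The others are clear for $j=1$.

Assume that they hold for $j$. The only words ending in 5 and in 7 are $P=(5,\dots,5)$ and $P'=(7,\dots,7)$. So $A=\{\theta_j\in\{5,6,7\}\}$ is the arc from $P$ to $P'$, and $A'=\{\theta_j\ne6\}$ is the arc from $P'$ to $P$. Both are induced paths.

For $\theta_{j+1}=0,1,\dots,7$, the sets of admissible prefixes are

$$A',\ \{P\},\ A,\ \{P'\},\ A',\ \{P\},\ A,\ \{P'\}.$$

A move of the last letter preserves the prefix. These eight pieces therefore join into one cycle, which runs twice through $\Gamma_j$ and has $2|\Gamma_j|+8$ vertices. ∎

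A *lock with $M\ge3$ wheels* consists of binary variables $y_{j,\theta}$, for $j\in[\![1,M]\!]$ and $\theta\in\mathbb Z_8$, with $y_{M,7}$ omitted. If $y_{j,\theta}=1$, we say that wheel $j$ has a *token* at position $\theta$.

Two tokens *conflict* if they occupy nonadjacent positions on one wheel or incompatible positions on consecutive wheels. With $\nu_j$ the number of tokens on wheel $j$, put

$$W=\sum_{j=1}^M\frac{(\nu_j-1)(\nu_j-2)}2+\#\{\text{conflicting pairs of tokens}\}.$$

This is a quadratic polynomial with nonnegative integer values. Let $s=y_{M,4}+y_{M,5}+y_{M,6}$. The lock is *open* if $s=0$ and *closed* otherwise.

**Lemma 4.2.** *Under single flips, the set $\{W=0\}$ is a path $w_0,\dots,w_\ell$ with $\ell<2^{M+4}$, called the track. It has the following properties.*

(a) *At each interior state, the two moves along the track are both insertions or both deletions of a token.*

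(b) *The variables $y_{1,1}$ and $y_{1,2}$ change only within disjoint passages. A passage consists of seven consecutive interior states in which wheel 1 carries, in order,*

$$\{0\},\ \{0,1\},\ \{1\},\ \{1,2\},\ \{2\},\ \{2,3\},\ \{3\}.$$

(c) *The open states form a segment $w_0,\dots,w_{i_0}$ with $i_0\ge2^M$. No passage meets both the open and the closed part, and the closed part contains $2^{M-2}$ passages.*

*Proof.* If $W=0$, each wheel has one token or two adjacent tokens, and every choice of one token per wheel is a word of $\Gamma_M$. Two doubly occupied wheels would give a 4-cycle in $\Gamma_M$, which is impossible.

Hence the zeros of $W$ are the vertices and the edges of the path obtained by deleting $(7,\dots,7)$ from $\Gamma_M$. A flip joins an edge to one of its endpoints. The path begins at $(7,\dots,7,0)$, its last open vertex is $(7,\dots,7,3)$, and its closed part runs once through $\Gamma_{M-1}$. The assertions now follow from Lemma 4.1. ∎

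**Lemma 4.3.** *From any state of a lock, the track can be reached by at most $10M$ flips, none of which increases $W$ or $s$.*

*Proof.* Deleting a token raises the term of its wheel by at most 1. So deleting a token involved in a conflict does not increase $W$. Do this until no conflict remains, and then delete one token from each doubly occupied wheel.

Next visit the wheels $j=1,\dots,M$ in order. If wheel $j$ is empty, insert a token at position 2 when wheel $j-1$ has its token at 6, and at position 0 otherwise. This lowers the term of wheel $j$ by 1 and creates at most one conflict, with wheel $j+1$. If it does create one, delete the token of wheel $j+1$. ∎

### 4.2. Choice of the energy.

Fix $u$, $v$, and $\bar x$ as in (2.3), with $\rho^\star<1$. A *tile* is a translate of a fixed cube containing the windows of $u$ and $v$. It carries its own copies of $u$, $v$, and $\bar x$. In an *ordinary* tile only $u$ is *free*, whereas in a *motor* tile both $u$ and $v$ are free. Every other site $k$ of a tile is *pinned* to the value $\bar x_k$.

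To embed a lock, identify $(y_{1,1},y_{1,2})$ with $(x_u,x_v)$ in a motor tile, and give each remaining variable an ordinary tile. A passage then takes the motor once around the cycle $00\to10\to11\to01\to00$.

Let $m_0\ge10$ be a large constant, to be fixed in Appendix A, and let $m\ge m_0$. Define

$$m_5=m,\qquad m_i=\max\{m_0,\lceil3\log_2m_{i+1}\rceil\}\quad(i=4,3,2,1). \tag{4.1}$$

Then $m_i\le m_{i+1}$ and $2^{m_i}\ge m_{i+1}^3$.

A *block* consists of five locks, with $m_1,\dots,m_5$ wheels, and one more ordinary tile whose free variable $z$ is called the *pawl*. It uses at most $41m$ tiles.

Since $K\ge CmR$, the grid contains a chain of $41mR$ disjoint tiles in which consecutive tiles are adjacent. Place $R$ blocks along this chain. In each block, put the pawl first, then the last wheels of the five locks, then their next-to-last wheels, and so on. Pin all unused sites to $\bar x_k=0$, and set

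$$\widehat U(x)=\sum_{k\text{ pinned}}|x_k-\bar x_k|+\sum_{\text{blocks}}\Bigl(1-z+\sum_{i=1}^5(W_i+2zs_i)\Bigr). \tag{4.2}$$

Lowering a pawl from 1 to 0 costs at most 1. Raising it costs at least 1 unless all five locks are open. The minimum of $\widehat U$ is 0. It is attained exactly when all pinned sites are correct, all locks are open and on their tracks, and all pawls equal 1.

*Proof of Theorem 2.1(i).* On $E$, the function $\widehat U-\lambda\Phi$ is a quadratic polynomial with bounded coefficients and bounded interaction range. For binary variables,

$$bx_kx_l=\tfrac{|b|}2\bigl((x_k+\operatorname{sgn}(b)x_l)^2-x_k-x_l\bigr),\qquad bx_k=\bigl(x_k-\tfrac{1-b}2\bigr)^2-\tfrac{(1-b)^2}4.$$

Apply the first identity to the quadratic terms and then the second to all linear terms. This yields $\mathcal H$ and $d$ of the required form, with $U-\widehat U$ constant. A token flip changes $U$ by at most $6+5+8+8+2=29$, and so does a pawl flip. Thus $U\in\mathcal U_K(30)$.

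To descend to $E_{\min}$, first correct the pinned sites and lower every pawl that faces a closed lock. Then apply Lemma 4.3 to all locks. Finally, in each block with $z=0$, move the locks back along their tracks until they are open, and raise the pawl. ∎

## 5. Conclusion.

The Hastings factor has no effect on the convergence speed exponent of SC, yet it can make the difference between polynomial and doubly exponential running time. For binary problems under (A1)–(A3), this happens with every irreversible mechanism, including neighbor copying on images and volumes.

These are worst-case statements with large constants, and they do not contradict the gains observed in [15]. It remains open whether the slowdown can occur for multilevel denoising, where $\mathcal H$ is the identity.

## Appendix A. Proof of Theorem 2.1(iii).

### A.1. Reduction to one block.

Let $K_0$ be the number of sites in the tiles of a block. A *block chain* starts from a uniform configuration of these sites. At each step it selects one of them uniformly and updates it by the SC rule, at some deterministic inverse temperature. The values outside the block may be any functions of the time and of the current block configuration.

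**Proposition A.1.** *Every block chain with at most $\exp(c2^m)$ steps ends with $z=0$ with probability at least $c/\ln m$.*

To deduce (iii), condition on which block, if any, is selected at each step. For each block $b$, define functions $\Psi_n^b$ of its configuration by backward induction from $\Psi_N^b=z$.

* If $b$ is not selected at step $n$, put $\Psi_{n-1}^b=\Psi_n^b$.
* Otherwise, let $\Psi_{n-1}^b$ be the maximum, over outside configurations, of the one-step expectation of $\Psi_n^b$.

Each step changes at most one block, so $\prod_b\Psi_n^b(X_n)$ is a supermartingale. The maximizing outside configurations define a block chain, whence $\mathrm E\,\Psi_0^b(X_0)\le1-c/\ln m$. The blocks are initially independent, and therefore

$$\mathrm P(X_N\in E_{\min})\le\mathrm E\prod_b\Psi_N^b(X_N)\le(1-c/\ln m)^R.$$

### A.2. Hot and cold steps.

Realize the acceptance test at step $n$ with an independent uniform variable $\omega_n$: a proposed flip is made if $\omega_n$ does not exceed its acceptance probability. For a constant $\beta_0>C_0$, put

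$$\varepsilon(\beta)=\begin{cases}1&\text{if }\beta<\beta_0,\\ e^{C_0-\beta}&\text{if }\beta\ge\beta_0.\end{cases}$$

Step $n$ is *hot* if $\omega_n\le\varepsilon(\beta_n)$ and *cold* otherwise. This classification does not depend on the state or on the selected site. By (2.2), the following hold for $\beta_0$ large.

* **(H)** Given that a step is hot, a proposed flip that raises $U$ by at most 1 is accepted with probability at least $e^{-\beta_0-2C_0}$.
* **(C)** A cold step never increases $U$. Given that a step is cold, any other proposed flip is accepted with probability at least $(e^{-\eta(\beta)}-\varepsilon(\beta))/(1-\varepsilon(\beta))$. This bound is at least $1/2$ and tends to 1 as $\beta\to+\infty$.

Suppose that $z=0$ and that a lock is on its track with its pinned sites correct. By (C), cold steps can then only move it along the track.

Let $p_i^\pm(\beta)$ be the probability that a cold step moves it from $w_i$ to $w_{i\pm1}$, given that the relevant site is selected. This number lies in $[a/2,1]$. It is determined by $\beta$, the configuration of the relevant tile, and the position of the site in that tile. For $0<i<\ell$, put

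$$\rho_i=\sup_{\beta\ge\beta_0}p_i^-(\beta)/p_i^+(\beta).$$

Outside the passages, the two moves concern ordinary tiles in the same configuration, by Lemma 4.2(a) and (b). Hence $\rho_i=1$ there.

Within a passage, the seven forward moves consist of the four motor flips in the denominator of (2.3), two ordinary insertions, and one ordinary deletion. The seven backward moves consist of the four flips in the numerator, two ordinary insertions, and one ordinary deletion. The product $\rho$ of the seven numbers $\rho_i$ is thus the same for all passages, and it tends to $\rho^\star$ as $\beta_0\to+\infty$.

Fix $\beta_0$ so that $\rho<1$. Since a segment of the track cuts at most two passages, Lemma 4.2(c) gives

$$\prod_{i=j}^{j'}\rho_i\le C\quad(0<j\le j'<\ell),\qquad\prod_{i_0<i<\ell}\rho_i=\rho^{2^{M-2}}. \tag{A.1}$$

### A.3. An undisturbed lock closes.

Put $\tau(M)=2^{M^2}$ and $\epsilon_M=\exp(-\gamma2^M)$, where $\gamma=\min\{\frac12,\frac18\ln(1/\rho)\}$.

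**Lemma A.2.** *Let $m_0$ be large, and consider a lock with $M\ge m_0$ wheels while the pawl is held at 0. Let $K_0\tau(M)$ cold steps take place, with no intervening hot step in the tiles of the lock. Each cold step may select its site uniformly either from the block or from the block without the pawl. Then, whatever the past, the lock ends open with probability at most $\epsilon_M$.*

*Proof.* We count cold steps only, and we prolong their sequence indefinitely when speaking of hitting times. At each step, all sites of the lock have the same selection probability $\varsigma\in[1/K_0,2/K_0]$.

*Step 1: reaching the track.* The tiles of the lock contain at most $CM$ sites. By Lemma 4.3, at most $CM$ nonincreasing flips correct its pinned sites and put it on the track. Each time one of its sites is selected, the next prescribed flip is made with probability at least $c/M$. The mean time between such selections is at most $K_0$. Repeated attempts therefore succeed in mean time at most $K_0e^{CM\ln M}$.

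*Step 2: reaching $w_\ell$.* Put $h_0=1$ and $h_i=1+\rho_ih_{i-1}$, and let $V_1(w_i)=\sum_{j=i}^{\ell-1}h_j$. By (A.1), $V_1\le C\ell^2$. The mean increment of $V_1$ at an interior state is

$$\varsigma\,(p_i^-h_{i-1}-p_i^+h_i)\le-\varsigma p_i^+\le-a/(2K_0),$$

and the same bound holds at $w_0$. So $w_\ell$ is reached from the track in mean time at most $CK_0\ell^2$.

The total mean time is thus at most $K_0e^{CM\ln M}$, whatever the past. Apply Markov's inequality on successive intervals of twice this length. For $M$ large, the probability of not reaching $w_\ell$ within $K_0\tau(M)$ steps is at most $\exp(-2^M)$.

*Step 3: staying closed.* Put $\alpha_0=1$ and $\alpha_i=\rho_i\alpha_{i-1}$, and let $V_2(w_i)=\sum_{j=i}^{\ell-1}\alpha_j$. The mean increment of $V_2$ is nonpositive except at $w_\ell$, where it is at most $2\alpha_{\ell-1}/K_0$. Once $w_\ell$ has been reached, the final value of $V_2$ therefore has mean at most $2\tau(M)\alpha_{\ell-1}$.

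On open states, $V_2\ge\alpha_{i_0}$. By Markov's inequality and (A.1), the lock ends open with probability at most

$$\exp(-2^M)+2\tau(M)\rho^{2^{M-2}},$$

which is at most $\epsilon_M$ for $M$ large. ∎

### A.4. Proof of Proposition A.1.

Let the chain have $N\le\exp(\gamma2^{m-1})$ steps. Let $\sigma$ record which steps are hot and which sites they select. Given $\sigma$, the remaining random variables of different steps are still independent.

The *core* is the union of the tiles of the pawl and of lock 1. It has at most $Cm_1$ sites. Let $t_0$ be the last hot step that selects a site of the core, with $t_0=0$ if there is none. Let $\mathcal G$ be the event that $t_0=0$ or that step $t_0$ selects the pawl. For $i=2,\dots,5$, let $J_i$ count the hot steps after $t_0$ that select a site in the tiles of lock $i$.

The sites selected at hot steps are independent and uniform. Reading them backward in time shows that $J_i$ is dominated by a geometric variable, and that

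$$\mathrm E J_i\le Cm_i,\qquad\mathrm P(\mathcal G\mid J_2,\dots,J_5)\ge c/m_1. \tag{A.2}$$

*Step 1: the pawl at time $t_0$.* On $\mathcal G$, we have

$$\mathrm P(z=0\text{ at time }t_0\mid\sigma)\ge a\,e^{-\beta_0-2C_0}. \tag{A.3}$$

Indeed, the probability is $1/2$ if $t_0=0$. Otherwise, a pawl at 0 stays there with probability at least $a$, and a pawl at 1 is lowered with at least the stated probability by (H).

*Step 2: closing the first lock.* Condition on $\sigma$ and on a history up to $t_0$ that ends with $z=0$. Let $\mathcal A$ be the event that the pawl is not selected in the first $K_0\tau(m_1)$ cold steps after $t_0$, or in any of them if there are fewer. Its probability is at least

$$(1-1/K_0)^{K_0\tau(m_1)}\ge4^{-\tau(m_1)}. \tag{A.4}$$

Condition also on $\mathcal A$.

*Step 3: the cascade.* Consider the modified chain in which the pawl is held at 0 after $t_0$. It agrees with the true chain until the pawl first rises. By the definition of $t_0$ and by (C), this can happen only at a cold step that selects the pawl while all five locks are open.

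Say that lock $i$ is *ready* at a cold step if at least $K_0\tau(m_i)$ cold steps have elapsed since both $t_0$ and the most recent hot step in its tiles. Readiness is determined by $\sigma$. By Lemma A.2, applied to the last $K_0\tau(m_i)$ cold steps, a ready lock of the modified chain is open with probability at most $\epsilon_{m_i}$.

Lock 1 is ready at every cold step not covered by $\mathcal A$. Assign to each such step the largest $i$ for which lock $i$ is ready. The probability that the pawl first rises at that step is at most $\epsilon_{m_i}/K_0$.

If $i<5$, then lock $i+1$ is not ready, and this is the case for at most $(1+J_{i+1})K_0\tau(m_{i+1})$ cold steps. So the conditional probability that the pawl rises by time $N$ is at most

$$S=N\epsilon_m+\sum_{i=1}^4(1+J_{i+1})\,\tau(m_{i+1})\,\epsilon_{m_i}.$$

The first term is at most $\exp(-\gamma2^{m-1})$. By (4.1) and (A.2), the $i$th term of the sum has mean at most $Cm_{i+1}2^{m_{i+1}^2}\exp(-\gamma m_{i+1}^3)$. We fix $m_0$ so large that Lemma A.2 holds and $\mathrm ES\le1/2$.

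*Step 4: conclusion.* Since $S$ is a function of $J_2,\dots,J_5$, (A.2)–(A.4) give

$$\mathrm P(z=0\text{ at time }N)\ge c\,4^{-\tau(m_1)}\,\mathrm E\bigl[\mathbb 1_{\mathcal G}(1-S)^+\bigr]\ge\frac c{m_1}\,4^{-\tau(m_1)}.$$

As $m\to+\infty$, (4.1) gives $m_1=O(\ln\ln\ln\ln m)$, so that $\tau(m_1)=o(\ln\ln m)$. The right-hand side is therefore at least $c/\ln m$ for all $m\ge m_0$. ∎

## Appendix B. Proof of Theorem 2.1(ii).

Both chains are reversible for $\pi\propto e^{-\beta\widehat U}$. They make each flip with probability at least $ae^{-30\beta}/K$ and stay put with probability at least $a$.

*Concentration.* In a lock with $M$ wheels, call a wheel *defective* if it is empty or has a token involved in a conflict. If $W=j\ge1$, there are at most $2j$ defective wheels, each with at most $2^8$ states. The other wheels form at most $2j+1$ runs of consecutive wheels. A run of $t$ wheels encodes a vertex or an edge of $\Gamma_t$, so it has at most $2^{t+4}$ states. Hence at most $(CM)^{2j}2^M$ states have $W=j$.

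When $e^\beta\ge CM^2$, the total weight $\sum e^{-\beta W}$ of the states off the track is therefore at most $CM^2e^{-\beta}2^M$. The track has at most $2^{M+4}$ states, of which at least $2^M$ are open.

Now consider the free variables of one block. Their minimizing configurations have total weight at least $\prod_i2^{m_i}$. In any other configuration, either some lock is off its track or the terms of (4.2) that involve the pawl sum to at least 1. These configurations have total weight at most $Cm^2e^{-\beta}\prod_i2^{m_i}$.

Under $\pi$, the pinned sites and the free parts of the different blocks are independent. So for a suitable $\beta=3\ln K+O(1)$,

$$\pi(E\setminus E_{\min})\le(K+CRm^2)e^{-\beta}\le1/(2K).$$

*Mixing.* We use the cutwidth argument of [2]. Order the sites tile by tile along the chain, with the unused sites last. Each cut of this order is crossed by a bounded number of terms of the polynomial $\widehat U$.

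Join $x$ to $y$ by making the necessary flips in this order. Suppose the path uses the transition $w\to w^k$, and let $w'$ agree with $x$ before $k$ and with $y$ from $k$ on. For given $w$ and $k$, the state $w'$ determines $(x,y)$, and

$$\pi(x)\pi(y)\le e^{C\beta}\pi(w)\pi(w').$$

The paths through this transition thus have total weight at most $e^{C\beta}\pi(w)$, and each has length at most $K$.

The inverse spectral gap is at most the maximal path length times the largest ratio of this total weight to the stationary flow of the transition [13, Chapter 13]. The gap is therefore at least $ae^{-C\beta}/K^2\ge K^{-C}$. All eigenvalues are at least $2a-1$, and $\min\pi\ge e^{-CK\ln K}$. After $N$ steps from any state, the total variation distance to $\pi$ is at most $\exp(CK\ln K-NK^{-C})$ [13, Chapter 12]. This falls below $1/(2K)$ after polynomially many steps. ∎

## Appendix C. Proof of Theorem 2.2.

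Use a constant inverse temperature $\beta$, and let $\mu$ be the invariant law. By (2.2), every entry of the $K$-step transition matrix is at least $p=(ae^{-B\beta-C_0}/K)^K$. After $K\lceil p^{-1}\ln(2K)\rceil$ steps, the chain is within $1/(2K)$ of $\mu$ in total variation. Consequently,

$$\mu(E\setminus E_{\min})\le\frac1{2K}\quad\Longrightarrow\quad\ln N^\star(U)\le CK(\beta+\ln K). \tag{C.1}$$

It remains to choose $\beta$.

*Case 1: arbitrary mechanisms.* By the Markov chain tree formula [7, Chapter 6], $\mu(x)$ is proportional to the sum, over spanning trees directed toward $x$, of the products of their transition probabilities.

Fix $x^\star\in E_{\min}$ and $x\notin E_{\min}$. Reversing the path from $x^\star$ to $x$ is a bijection from the trees rooted at $x$ to those rooted at $x^\star$. The ratio of the weights of corresponding trees is

$$e^{-\beta(U_\beta(x)-U_\beta(x^\star))}\prod_{(w,w')\text{ on the path}}\frac{q_\beta(w,w')}{q_\beta(w',w)}. \tag{C.2}$$

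The first factor is at most $e^{C_0K-\beta}$, and the product is at most $a^{-2^K}$. Summing over $x$ shows that (C.1) applies with $\beta=C2^K$.

*Case 2: assumptions (a) and (b).* If $q_\beta$ is reversible, the product in (C.2) depends only on the endpoints. Computing it along a shortest path bounds it by $a^{-K}$. For the corrected chain, the product is absent. In both cases $\beta=CK$ suffices.

*Case 3: assumption (c).* Let $x^\star$ be the minimum, and let $\partial_kU(x)$ be the change in $U$ when $x_k$ goes from 0 to 1. Submodularity means that $\partial_kU$ is nonincreasing in $x$. Hence $b_k^\uparrow=e^{-\beta(\partial_kU)^+}$ is nondecreasing and $b_k^\downarrow=e^{-\beta(-\partial_kU)^+}$ is nonincreasing.

Put $A=e^{C_0}/a$. The continuous-time chain with rates $KQ_\beta(x,x^k)$ has invariant law $\mu$. Its upward and downward rates are within a factor $A$ of $b_k^\uparrow$ and $b_k^\downarrow$. Compare it with the two chains whose upward rates are $A^{\pm1}b_k^\uparrow$ and whose downward rates are $A^{\mp1}b_k^\downarrow$. These are reversible for

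$$\pi^\pm(x)\propto A^{\pm2\sum_kx_k}e^{-\beta U(x)}.$$

For any two of the three chains in ordered states, at a site where they agree, the upper chain has the larger upward rate and the smaller downward rate. The basic coupling therefore preserves the coordinatewise order [14, Chapter III, Theorem 1.5]. It follows that $\mu$ lies stochastically between $\pi^-$ and $\pi^+$, so

$$\mu(x\ne x^\star)\le\pi^+(x\not\le x^\star)+\pi^-(x\not\ge x^\star)\le2(2A^2)^Ke^{-\beta}.$$

Again (C.1) applies with $\beta=CK$. ∎
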